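\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\WT}{WT}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\ED}{ED}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Int}{Int}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\la}{\mathtt{a}}
\newcommand{\lb}{\mathtt{b}}
\newcommand{\lc}{\mathtt{c}}
\newcommand{\ld}{\mathtt{d}}
\newcommand{\Add}{\mathsf{add}}
\newcommand{\Loop}{\mathsf{loop}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\Prod}{\mathsf{prod}}
\newcommand{\Sq}{\mathsf{sq}}
\newcommand{\Up}{\mathsf{up}}
\newcommand{\Down}{\mathsf{down}}
\newcommand{\Clear}{\mathsf{clear}}

\newtheorem{theorem}{Theorem}[section]
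\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Undecidability of diagnosability in dimension 18 over every noncommutative progressive dioid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}
Zhang and Raisch characterized diagnosability of labeled weighted automata over every progressive dioid. They turned the characterization into a $\mathsf{coNP}$ procedure for rational weights, and then for lexicographically ordered vectors of rationals. In this paper, we show that such an extension to vectors of all dimensions is impossible over every noncommutative progressive dioid.

More precisely, let $\D$ be a progressive dioid, and let the weights come from a fixed finite set of \emph{eventually dominant} vectors of dimension $k$ over $\D$. If $\D$ is commutative, diagnosability is decidable in polynomial time for every $k$ and every such set. If $\D$ is not commutative and $k\ge18$, it is undecidable for some such set, even for deterministic, deadlock-free automata with one observable event. The number $18$ does not depend on $\D$, and neither inverses nor computable operations are assumed. When the weights need not be eventually dominant, dimension $2$ suffices if the nonzero elements of $\D$ contain a free monoid of rank two, or form a group that is not nilpotent of class at most two. In dimension $1$, every recursively enumerable Turing degree occurs over some progressive dioid with polynomial-time operations.

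\section{Introduction}

\subsection{Background}

A partially observed discrete-event system is \emph{diagnosable} if each fault can be inferred from the outputs within a bounded delay \cite{Sampath}. In a weighted system, each output comes with the weight accumulated so far, and the delay is also measured by weight. Zhang and Raisch \cite{ZR} identified a class of weight structures in which such a delay makes sense, the \emph{progressive dioids}. Their necessary and sufficient condition for diagnosability holds over the whole class. Their algorithms cover the max-plus dioid $\underline{\Q}$ and its vector extensions $\underline{\Q^k}$.

The axioms of a progressive dioid do not include commutativity, and natural weights can fail to commute. A robot that accelerates and then coasts ends up farther away than one that coasts and then accelerates (Example~\ref{ex:robot}). We ask which progressive dioids can replace $\underline{\Q}$ in the algorithmic results of \cite{ZR} for vector weights.

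\subsection{Literature review}

\emph{Finite-state, timed, and weighted automata.}
Diagnosability is decidable in polynomial time for finite-state automata \cite{Jiang,Yoo} and is $\mathsf{PSPACE}$-complete for timed automata \cite{Tripakis}. The concurrent composition of an automaton weighted over a monoid was introduced in \cite{Zhang22} and computed there for $(\Q^k,+)$. It is used in \cite{ZR} to prove that diagnosability over $\underline{\Q}$ and $\underline{\Q^k}$ is $\mathsf{coNP}$-complete when the weights are written in binary.

\emph{Rational subsets.}
A transition of the concurrent composition exists when two rational sets of weights intersect. This intersection problem is undecidable in the direct square of a free monoid of rank two \cite{Post}. In the Heisenberg group $H_3(\Z)$ it is decidable, by Bodart \cite{Bodart}. The closest precedent for our lower bound is due to K\"onig, Lohrey, and Zetzsche \cite{KLZ}. They proved that already the knapsack problem is undecidable in $H_3(\Z)^d$, where the constant $d$ depends on the size of a universal Diophantine system, one factor being spent on each multiplication. Related results concern submonoid membership in large powers of $H_3(\Z)$ \cite{Romankov} and the free nilpotent group of class two and rank $26$ \cite{MT}.

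These theorems concern particular monoids and groups. They do not settle our question, since weights need not have inverses, and undecidability does not in general pass from a quotient to the monoid above it.

\emph{Ordered monoids and groups.}
A totally ordered cancellative semigroup need not embed in a group \cite{Chehata}. Ordered groups without free subsemigroups were studied by Longobardi, Maj, and Rhemtulla \cite{LMR}. We borrow from that subject the idea that conjugation must act trivially on a convex jump unless a free subsemigroup appears, and we adapt it to monoids.

\subsection{Contribution of the paper}

Write $\D^{(k)}$ for the dioid of lexicographically ordered vectors of dimension $k$ over a progressive dioid $\D$.

\begin{enumerate}
\item We prove a dichotomy over all progressive dioids (Theorem~\ref{thm:main}). For fixed finite sets of eventually dominant weights, diagnosability over $\D^{(k)}$ is always decidable in polynomial time if $\D$ is commutative. Otherwise it is undecidable for some such set whenever $k\ge18$.
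\item The algebraic step is that every noncommutative totally ordered cancellative monoid contains a \emph{Heisenberg pair} (Theorem~\ref{thm:pair}). This is a pair $a,b$ such that the value of a product of $a$'s and $b$'s determines how often a $b$ precedes an $a$.
\item The computational step is one reduction that works for all Heisenberg pairs. It checks arbitrarily many additions and multiplications with $18$ components (Theorem~\ref{thm:int}). In particular, rational subset membership is undecidable in $G^{18}$ for every finitely generated nonabelian bi-orderable group $G$ (Corollary~\ref{cor:groups}).
\item If the weights need not be eventually dominant, dimension $2$ suffices when the nonzero elements contain a free monoid of rank two, or form a group that is not nilpotent of class at most two (Theorem~\ref{thm:two}). In dimension $1$, every recursively enumerable degree occurs (Theorem~\ref{thm:one}).
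\end{enumerate}

Section~\ref{sec:pre} fixes the definitions and relates diagnosability to the intersection problem. Sections~\ref{sec:pair} and~\ref{sec:prog} develop the two tools. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The set $\N$ contains $0$, and $\epsilon$ is the empty word. For $u\in\{\la,\lb\}^*$, the numbers of occurrences of the two letters are $|u|_\la$ and $|u|_\lb$. We write $\beta(u)$ for the number of pairs of positions $i<j$ with $\lb$ at position $i$ and $\la$ at position $j$. Thus
\begin{equation}\label{eq:beta}
\beta(uv)=\beta(u)+\beta(v)+|u|_\lb|v|_\la .
\end{equation}
In a group, $g^h=h^{-1}gh$ and $[g,h]=g^{-1}g^h$. NFA stands for nondeterministic finite automaton.

\subsection{Hilbert's tenth problem}

\begin{problem}[QE]
Given quadratic forms $F_1,\dots,F_m$ in $x_0,\dots,x_n$ with integer coefficients, decide whether they have a common zero in $\N^{n+1}$ with $x_0=1$.
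\end{problem}

\begin{lemma}[\cite{Mat}]\label{lem:h10}
QE is undecidable.
\end{lemma}

This is the unsolvability of Hilbert's tenth problem over $\N$. New unknowns for the monomials reduce the degree to two, and $x_0$ makes the equations homogeneous.

\subsection{Progressive dioids and ordered monoids}

An \emph{ordered monoid} is a monoid $S$ with a total order such that $x\prec y$ implies $zx\prec zy$ and $xz\prec yz$. Such a monoid is cancellative, and the powers of any element other than $\one$ are distinct. An \emph{ordered group} is an ordered monoid that is a group. An element $t$ is \emph{eventually dominant} if, for each $x\in S$, all large $n$ satisfy $t^nx\succ\one$, $xt^n\succ\one$, and $t^n\succ x$. In particular $t\succ\one$.

A \emph{progressive dioid} \cite{ZR} is an idempotent semiring $\D$ with $\zero\ne\one$ whose canonical order is total, whose nonzero elements can be cancelled, which has no zero divisors, and which has an eventually dominant element. Equivalently, $\D=S\cup\{\zero\}$, where $S$ is an ordered monoid with an eventually dominant element, $\zero$ is least and absorbing, and addition is the maximum. We write products by juxtaposition. The letter $S$ denotes the monoid of nonzero elements, and $\ED(\D)$ the set of eventually dominant ones.

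\begin{definition}
The dioid $\D^{(k)}$ is $S^k\cup\{\zero\}$, with componentwise multiplication and the lexicographic order.
\end{definition}

A vector whose first component is eventually dominant is itself eventually dominant, so $\D^{(k)}$ is progressive. For $\D=\underline{\Q}$, this is the dioid $\underline{\Q^k}$ of \cite{ZR}.

\begin{example}\label{ex:robot}
Describe a motion on a line by its duration $\tau$, its change of velocity $v$, and the displacement $p$ that it produces from rest. Motions compose by
\[
(\tau,v,p)(\tau',v',p')=(\tau+\tau',\,v+v',\,p+p'+v\tau').
\]
With the lexicographic order, $\Q^3$ becomes an ordered group, the rational Heisenberg group. Motions of positive duration are eventually dominant, so we obtain a progressive dioid $\mathfrak{H}$. Coasting, $a=(1,0,0)$, does not commute with accelerating, $b=(1,1,\frac12)$.
\end{example}

We use three classical facts.

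\begin{lemma}\label{lem:classical}
\begin{enumerate}[(1)]
\item (Ore; see \cite[\S1.10]{CP}.) A cancellative monoid $S$ with $xS\cap yS\neq\emptyset$ for all $x,y\in S$ embeds in a group $G=SS^{-1}$. For finitely many $g_i\in G$, there is an $s\in S$ with all $g_is\in S$.
\item (H\"older; see \cite[Ch.~IV]{Fuchs}.) Let $c\succ\one$ in an ordered group. The elements $g$ with $c^{-n}\preceq g\preceq c^n$ for some $n$ form a subgroup $C$. There is exactly one nondecreasing homomorphism $\rho:C\to(\R,+)$ with $\rho(c)=1$.
\item (Levi \cite{Levi}.) A torsion-free group satisfying $[[y,x],x]=\one$ for all $x,y$ is nilpotent of class at most two.
\end{enumerate}
\end{lemma}

\subsection{Labeled automata and diagnosability}

A \emph{labeled $\D$-automaton} has a finite set $Q$ of states, a set $Q_0$ of initial states, and finitely many transitions, each carrying an event and a weight in $S$. An event either has an output label or is unobservable. Some events are declared faulty. The weight $\WT(\pi)$ of a path is the product of its weights from left to right. Its \emph{observation} lists, for each observable transition, the label and the weight of the prefix ending with that transition.

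The automaton is \emph{deterministic} if it has one initial state and at most one transition for each source state and event. It is \emph{deadlock-free} if every reachable state has an outgoing transition. It is \emph{stuck-free} if a transition of weight other than $\one$ can be reached from every reachable state. Following \cite{ZR}, where the general case is reduced to this one, we consider stuck-free automata with initial weights $\one$.

\begin{definition}[\cite{ZR}]
A \emph{$t$-violation} consists of two paths $\pi\pi'$ and $\pi''$ from initial states with the same observation, such that $\pi$ ends with a faulty event, $\pi''$ contains no faulty event, and
\[
\WT(\pi')\succ t,\qquad \WT(\pi'')\succeq\WT(\pi)\,t .
\]
The automaton is \emph{diagnosable} if there is a $t\in\ED(\D)$ for which it has no $t$-violation.
\end{definition}

To discuss algorithms over an arbitrary dioid, we fix a finite set $\Gamma\subset S$ and treat its elements as letters. The product in $S$ of a word $u\in\Gamma^*$ is denoted by $\val(u)$.

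\begin{problem}[$\Diag(\D,\Gamma)$]
Given a stuck-free labeled $\D$-automaton with weights in $\Gamma$, together with its faulty events, decide whether it is diagnosable.
\end{problem}

\begin{problem}[$\Int(S,\Gamma)$]
Given NFAs $\Bc_1,\Bc_2$ over $\Gamma$, decide whether they \emph{meet}, that is, whether they accept words $u_1$ and $u_2$, respectively, with $\val(u_1)=\val(u_2)$.
\end{problem}

\begin{lemma}\label{lem:lower}
Let $t\in\ED(\D)$. Then $\Int(S,\Gamma)$ many-one reduces to the complement of $\Diag(\D,\Gamma\cup\{t\})$. The automata produced are deterministic and deadlock-free. They have one observable event and one faulty event, which is unobservable.
\end{lemma}

\begin{proof}
Instances with an empty language are trivial, so assume that both languages are nonempty and that every state of $\Bc_1,\Bc_2$ lies on an accepting path. Add an initial state with transitions to the initial states of both NFAs. Add a state $p$ with a self-loop and with transitions from all accepting states. All new transitions have weight $t$. Only the self-loop on $p$ is observable. The transitions from $\Bc_1$ to $p$ carry the faulty event, and every other transition has an event of its own.

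If the NFAs meet, then a faulty and a fault-free path reach $p$ with the same weight. Extending both by enough turns of the self-loop gives a $t'$-violation for any given $t'$.

Conversely, in a $t$-violation the path $\pi'$ is nonempty, so something is observed. The first observed weights on the two paths are $t\val(u_1)t^2$ and $t\val(u_2)t^2$, with $u_i$ accepted by $\Bc_i$. By cancellation, the NFAs meet.
\end{proof}

The next lemma is the concurrent composition method of \cite{ZR}, specialized to eventually dominant weights. A proof is included in Appendix~\ref{app}.

\begin{lemma}\label{lem:upper}
If $\Gamma\subset\ED(\D)$, then $\Diag(\D,\Gamma)$ is decidable in polynomial time with an oracle for $\Int(S,\Gamma)$.
\end{lemma}

\section{The notion of Heisenberg pair}\label{sec:pair}

Given elements $a,b$ of a monoid, let $\val(u)$ be the value of $u\in\{\la,\lb\}^*$ under $\la\mapsto a$, $\lb\mapsto b$.

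\begin{definition}
The pair $(a,b)$ is \emph{free} if $\val(u)=\val(v)$ implies $u=v$. It is a \emph{Heisenberg pair} if $\val(u)=\val(v)$ implies $\beta(u)=\beta(v)$.
\end{definition}

\begin{example}
In Example~\ref{ex:robot}, $\val(u)=(|u|,\,|u|_\lb,\,\frac12|u|_\lb^2+\beta(u))$, so $(a,b)$ is a Heisenberg pair. It is not free, because $abba=baab$.
\end{example}

Every free pair is a Heisenberg pair, so the work lies in monoids without free pairs. We start with a criterion for freeness.

\begin{lemma}\label{lem:free}
Let $x,c$ belong to an ordered group, with $c\succ\one$. If $c^x\succeq c^2$ or $(c^x)^2\preceq c$, then $(x,xc)$ is free.
\end{lemma}

\begin{proof}
Put $c_i=c^{x^i}\succ\one$. A word of length $n$ has value
\[
(xc^{\delta_{n-1}})\cdots(xc^{\delta_0})=x^nc_{n-1}^{\delta_{n-1}}\cdots c_0^{\delta_0},\qquad \delta_i\in\{0,1\}.
\]
Take two distinct words of length $n$.

In the first case $c_{i+1}\succeq c_i^2$, and induction gives $c_{i-1}\cdots c_0\prec c_i$. Let $i$ be the largest index at which the words differ, and cancel the common factors to its left. One remainder is at least $c_i$, and the other is less than $c_i$.

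In the second case $c_{i+1}^2\preceq c_i$, and downward induction gives $c_{n-1}\cdots c_{i+1}\prec c_i$. Take the smallest index at which the words differ and cancel on the right. Again the values differ.

Finally, suppose $\val(u)=\val(v)$ with $|u|<|v|$. For each letter $\theta$, the words $u\theta v$ and $v\theta u$ have the same length and value, so they coincide. Then letter number $|u|+1$ of $v$ equals both $\la$ and $\lb$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:ore}
An ordered monoid $S$ without a free pair embeds, preserving the order, in an ordered group $G=SS^{-1}$.
\end{lemma}

\begin{proof}
Let $x,y\in S$. Take distinct words with the same value at $(x,y)$, and cancel their longest common prefix. If both remainders are nonempty, they begin with different letters, so $xS\cap yS\ne\emptyset$. Otherwise a nonempty word has value $\one$, so $xS=S$ or $yS=S$, with the same conclusion. Hence Lemma~\ref{lem:classical}(1) applies.

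For $g,g'\in G$, choose $s\in S$ with $gs,g's\in S$, and put $g\prec g'$ if $gs\prec g's$. Any two choices of $s$ have a common right multiple, so this is well defined. Choosing one $s$ for three elements shows that it is a total order. It extends the order of $S$.

Left multiplication by an element of $S$ preserves and reflects the order, so left multiplication by any element of $G$ does too. For right multiplication by $h\in G$, choose $s\in S$ with $hs,ghs,g'hs\in S$. Then both $g\prec g'$ and $gh\prec g'h$ are equivalent to $ghs\prec g'hs$.
\end{proof}

In the next lemma, only $S$ is assumed to have no free pair; nothing is assumed about pairs in $G$.

\begin{lemma}\label{lem:central}
Let $S$ and $G$ be as in Lemma~\ref{lem:ore}. Let $c\in G$ satisfy $c\succ\one$ and $rc\in S$ for some $r\in S$. Let $C$ and $\rho$ be as in Lemma~\ref{lem:classical}(2). Then $\ker\rho$ is normal in $G$, and $C/\ker\rho$ is a torsion-free central subgroup of $G/\ker\rho$ in which $c$ is nontrivial.
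\end{lemma}

\begin{proof}
For $s\in S$, both $sr$ and $src$ lie in $S$, so they do not form a free pair. Lemma~\ref{lem:free} gives $c^{sr}\prec c^2$ and $c\prec(c^{sr})^2$. With $d=rcr^{-1}$, this reads
\[
c^s\prec d^2,\qquad d\prec(c^s)^2 .
\]
Combining these with the case $s=\one$, we get
\begin{equation}\label{eq:four}
c^s\prec c^4,\qquad c\prec(c^s)^4\qquad(s\in S).
\end{equation}
Hence conjugation by $s$ maps $C$ onto itself, and $\frac14\le\rho(c^s)\le4$.

The uniqueness of $\rho$ gives $\rho(g^s)=\rho(c^s)\rho(g)$ for all $g\in C$. Therefore $\rho(c^s)^n=\rho(c^{s^n})$ lies in $[\frac14,4]$ for every $n\geq 1$, which forces $\rho(c^s)=1$. Since $S$ generates $G$, the subgroup $C$ is normal and $\rho$ is invariant under conjugation. All the claims follow.
\end{proof}

\begin{theorem}\label{thm:pair}
Every noncommutative ordered monoid contains a Heisenberg pair.
\end{theorem}

\begin{proof}
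We may assume that there is no free pair. Choose $a,b$ with $ab\prec ba$, and apply Lemma~\ref{lem:central} to $c=(ab)^{-1}ba$ and $r=ab$. In $G/\ker\rho$ we have $ba=abc$, with $c$ central and of infinite order. Sorting the letters of a word shows that, in this quotient,
\[
\val(u)=a^{|u|_\la}\,b^{|u|_\lb}\,c^{\beta(u)} .
\]
If $\val(u)=\val(v)$, then $a^ib^jc^l=\one$ in the quotient, where $i,j,l$ are the differences of the three exponents. Taking commutators with $b$ and with $a$ gives $c^i=c^j=\one$. So $i=j=0$, and then $l=0$.
\end{proof}

\section{The notion of guessing program}\label{sec:prog}

A Heisenberg pair lets us compare one number per component. With a fixed number of components, we will be able to check a few sums of products, but not each product separately. This section shows that four such sums suffice.

A \emph{guessing program} has six integer counters $R_1,R_2,R_3,A_1,A_2,A_3$, all initially zero. We use $A_4$ as a second name for $R_2$. Vectors $v\in\Z^6$ are written as linear combinations of counter names. For example, adding $R_1-3R_2$ raises $R_1$ by one and lowers $R_2$ by three. The program is a finite sequence of the following instructions, without jumps.
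\begin{itemize}
\item $\Add(v)$ adds $v$ to the counters.
\item $\Loop(v)$ chooses a number in $\N$ and adds $v$ that many times.
\item $\Test(R_i)$ requires $R_i=0$.
\item $\Prod_j^\sigma(R)$ has parameters $j\in\{1,2,3,4\}$, $\sigma=\pm1$, and $R\in\{R_1,R_2\}\setminus\{A_j\}$. It requires that $R_3=0$ and that the value $x$ of $R$ is nonnegative. It chooses $y,z\in\N$, sets $R$ to $y$, and adds $\sigma z$ to $A_j$. Its \emph{error} is $\sigma(z-xy)$, and $j$ is its \emph{index}.
\item $\Sq_j^\sigma(R)$ does the same with $y=x$.
\end{itemize}

\begin{definition}
A \emph{run} is an execution that meets all requirements and ends with all six counters zero. It is \emph{exact} if every error is zero. It is \emph{balanced} if, for each $j$, the errors of the instructions of index $j$ sum to zero.
\end{definition}

\begin{proposition}\label{prop:prog}
From an instance of QE one can compute a guessing program that has an exact run if the instance is solvable, and no balanced run otherwise.
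\end{proposition}

The proof uses the case of equality in the Cauchy--Schwarz inequality to enforce many multiplications by one common number $\lambda$. It then codes the unknowns as digits in base $\lambda^2$, in the manner of Matiyasevich and Robinson \cite{MR}, so that one further squaring evaluates all the forms.

\begin{proof}
\emph{Coding by a polynomial.}
Write $F_l=\sum_{i\le i'}f_{lii'}x_ix_{i'}$, and put $N=2^{n+1}$. With $\delta_{ii'}$ the Kronecker symbol, define
\[
X(T)=\sum_{i=0}^nx_iT^{2^i},\qquad
P(T)=T^{mN}+\sum_{l=1}^m\sum_{i\le i'}(1+\delta_{ii'})f_{lii'}\,T^{lN-2^i-2^{i'}} .
\]
The polynomial $P=\sum_dp_dT^d$ is monic of degree $mN$, and $PX^2$ has degree at most $(m+1)N$. The sums $2^i+2^{i'}$ with $i\le i'$ are distinct, and any two differ by less than $N$. Hence
\begin{equation}\label{eq:coef}
\text{the coefficient of $T^{lN}$ in $PX^2$ is $2F_l(x)$}\qquad(1\le l\le m).
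\end{equation}
Let $\|P\|=\sum_d|p_d|$ and $K=3(n+1)\|P\|$. Each coefficient of $PX^2$ has absolute value at most $\|P\|(\sum_ix_i)^2$. Therefore
\begin{equation}\label{eq:small}
0\le Kx_i\le\lambda\text{ for all }i\ \Longrightarrow\ \text{all coefficients of $PX^2$ lie in }[-\lambda^2/3,\lambda^2/3].
\end{equation}

\emph{The program.}
We use the abbreviations
\begin{align*}
\Clear(R)&:\quad \Loop(-R);\ \Test(R),\\
\Up^\sigma(R)&:\quad \Sq_1^\sigma(R);\ \Prod_3^\sigma(R);\ \Sq_2^\sigma(R),\\
\Down(R)&:\quad \Sq_2^{+}(R);\ \Prod_3^{+}(R);\ \Sq_1^{+}(R),
\end{align*}
and $\Up=\Up^+$. Note that $\Clear(R)$ can be executed exactly when $R\ge0$. If $\Up^\sigma$ changes $R$ from $\xi$ to $\eta$, or $\Down$ changes it from $\eta$ to $\xi$, we call $(\xi,\eta)$ its \emph{pair}. The program has five parts, in which the repetitions over $d$ are written out.
\begin{enumerate}[(P1)]
\item For $d=2^n,2^n-1,\dots,0$, do $\Up(R_1)$ twice and then, if $d=2^i$ for some $i$, do
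\[
\Add(R_2);\ \Up(R_2);\ \Loop(R_1-KR_2);\ \Clear(R_2).
\]
For $i=0$, use $\Add(R_1-KR_2)$ in place of $\Loop(R_1-KR_2)$.
\item Do $\Sq_4^+(R_1);\ \Clear(R_1)$.
\item For $d=mN,\dots,0$, do $\Up(R_1)$ twice and then
\[
\Loop(p_dR_1-R_2+R_3);\ \Test(R_2);\ \Loop(R_2-R_3);\ \Test(R_3).
\]
After the last repetition, do $\Clear(R_2)$.
\item For $d=0,\dots,(m+1)N$, first do
\[
\Add(R_2);\ \Up(R_2);\ \Up(R_2);\ \Loop(R_1-3R_2);\ \Loop(-R_1-3R_2);\ \Clear(R_2)
\]
unless $d\in\{N,2N,\dots,mN\}$, and then in all cases do $\Down(R_1)$ twice. After the last repetition, do $\Test(R_1)$.
\item Do $\Loop(R_1);\ \Up(R_1);\ \Clear(R_1)$ four times, and then once more with $\Up^-$ in place of $\Up$.
\end{enumerate}

\emph{A balanced run gives a solution.}
Let $(p,q)$ be the pair of the final $\Up^-$, and let $(\xi_s,\eta_s)$ be all the other pairs. For $j=1,2,3$, the counter $A_j$ ends at zero and the errors of index $j$ sum to zero. Thus
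\[
\sum_s\xi_s^2=p^2,\qquad\sum_s\eta_s^2=q^2,\qquad\sum_s\xi_s\eta_s=pq,
\]
and so $\sum_s(q\xi_s-p\eta_s)^2=0$. Part (P1) contains a pair with $\xi_s=1$. Hence $p>0$, the number $\lambda=q/p$ belongs to $\N$, and $\eta_s=\lambda\xi_s$ for all $s$. In other words, each $\Up$ multiplies by $\lambda$, and each $\Down$ undoes such a multiplication.

Put $B=\lambda^2$. Part (P1) chooses $x_i\in\N$ with $x_0=1$ and $Kx_i\le\lambda$, so $\lambda\ge3$. By Horner's rule it leaves $R_1=X(B)$. There is only one instruction of index $4$, so its error is zero, and (P2) leaves $R_2=X(B)^2$. Part (P3) leaves $R_1=P(B)X(B)^2$.

Repetition $d$ of (P4) subtracts from $R_1$ an integer $\gamma_d$ with $|\gamma_d|\le B/3$ and then divides by $B$. Here $\gamma_{lN}=0$ for $1\le l\le m$. The final test gives
\[
P(B)X(B)^2=\sum_d\gamma_dB^d .
\]
By \eqref{eq:small}, the integer polynomial $PX^2-\sum_d\gamma_dT^d$ has coefficients of absolute value less than $B$. It vanishes at $B$, so a lowest nonzero coefficient would be divisible by $B$. Hence it is the zero polynomial, and \eqref{eq:coef} gives $F_l(x)=0$ for all $l$.

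\emph{A solution gives an exact run.}
Given a solution $x$, put $\lambda=K\max_ix_i$ and $B=\lambda^2$. Let every pair have the form $(\xi,\lambda\xi)$, and let every error be zero. Choose the numbers $x_i$ in (P1), and take the coefficients of $PX^2$ as the $\gamma_d$ in (P4). This is allowed by \eqref{eq:coef} and \eqref{eq:small}.

We must check that $\Up$ and $\Down$ are applied to nonnegative values. In (P3) this holds because $P$ is monic and $B\ge\|P\|$. In (P4), the value of $R_1$ after a subtraction is either zero or has an expansion in base $B$ with a positive leading digit and all digits of absolute value at most $B/3$. Such a number is positive.

Finally, by Lagrange's four-square theorem, the first four pairs in (P5) can be chosen so that $\sum_s\xi_s^2$ is a square $p^2$. Choosing $(p,\lambda p)$ as the last pair returns $A_1,A_2,A_3$ to zero.
\end{proof}

\section{A necessary and sufficient condition for decidability, and results in low dimensions}\label{sec:main}

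\subsection{The intersection problem in dimension 18}

For elements $t,a,b$ of an ordered monoid $S$, put
\begin{equation}\label{eq:Gamma}
\Gamma_0=\{t\}\times\{\one,t,t^2\}^3\times\{\one,a,b\}^{14}\subset S^{18}.
\end{equation}
We do not know which relations $a$ and $b$ satisfy. We therefore arrange that an exact run yields identical words, while equality of the values of $\beta$ already yields a balanced run.

\begin{theorem}\label{thm:int}
Let $S$ be an ordered monoid, $(a,b)$ a Heisenberg pair in $S$, and $t\ne\one$. Then $\Int(S^{18},\Gamma_0)$ is undecidable. The same reduction works for all $S,a,b,t$.
\end{theorem}

\begin{proof}
Take the program of Proposition~\ref{prop:prog} and append $\Test(R_1);\Test(R_2);\Test(R_3)$.

\emph{The control automaton.}
Replace each instruction $\Prod_j^\sigma(R)$ or $\Sq_j^\sigma(R)$ by three stages.
\begin{enumerate}[(S1)]
\item Do $\Test(R_3);\ \Loop(R_3-R);\ \Test(R)$. Let $x$ be the number of turns of the loop.
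\item Choose a word $Y\in\{\la,\lb\}^*$ letter by letter. Each $\la$ adds the vector $\sigma A_j$. For $\Prod$, each $\lb$ adds the vector $R$. For $\Sq$, each $\lb$ adds $R-R_3$, and the stage ends with $\Test(R_3)$.
\item For $\Prod$, do $\Loop(-R_3);\ \Test(R_3)$. For $\Sq$, do
\[
\Loop(R_3-R);\ \Test(R);\ \Loop(R-R_3);\ \Test(R_3).
\]
Let $x'$ be the number of turns of the first loop of this stage.
\end{enumerate}
If the tests succeed, then $x$ and $x'$ both equal the old value of $R$, and the stages execute the instruction with $y=|Y|_\lb$ and $z=|Y|_\la$. Conversely, every execution of the instruction is obtained in this way, from any $Y$ with these letter counts.

Now ignore the tests and split all additions into unit steps. The possible sequences of choices become the accepting paths of a finite automaton. Every accepting path passes the position of each test exactly once, in the same order. We let this automaton write on fourteen tapes, arranged in four groups.

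\emph{Three tapes for each $R_i$.}
The group of $R_i$ consists of tapes $U^+,U^-,U^0$. A step is in \emph{phase} $s\ge1$ if exactly $s-1$ tests of $R_i$ precede it. Put $w_s=\la\lb^s$. In phase $s$, an increment of $R_i$ writes $(w_s^2,\epsilon,w_s)$ on the three tapes, and a decrement writes $(\epsilon,w_s^2,w_s)$. If phase $s$ has $n_s^+$ increments and $n_s^-$ decrements, the final contents are
\[
U^+=\prod_sw_s^{2n_s^+},\qquad U^-=\prod_sw_s^{2n_s^-},\qquad U^0=\prod_sw_s^{n_s^++n_s^-}.
\]
All tests of $R_i$ succeed exactly when $n_s^+=n_s^-$ for every $s$. In that case the three words are identical.

For arbitrary exponents $n_s$, equation \eqref{eq:beta} gives
\[
\beta\Big(\prod_sw_s^{n_s}\Big)=\sum_ss\binom{n_s}2+\sum_{s<s'}s\,n_sn_{s'}
=\frac12\sum_{r\ge1}\Big(\sum_{s\ge r}n_s\Big)^2-\frac12\sum_ss\,n_s .
\]
The exponents of $U^0$ are the averages of those of $U^+$ and $U^-$. The parallelogram identity therefore yields
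\begin{equation}\label{eq:squares}
\beta(U^+)+\beta(U^-)-2\beta(U^0)=\sum_{r\ge1}\Big(\sum_{s\ge r}(n_s^+-n_s^-)\Big)^2 .
\end{equation}
So if the three words have the same $\beta$, all tests of $R_i$ succeed.

\emph{Five tapes for the errors.}
The last group consists of tapes $V_0,\dots,V_4$. For an instruction of index $j$ with $\sigma=+1$, call $V_j$ \emph{leading} and the other four tapes \emph{trailing}. For $\sigma=-1$, exchange the two names. Stage (S1) writes $\la^x\lb$ on the leading tapes, one $\la$ per turn of its loop. Stage (S2) writes $Y$ on all five tapes. Stage (S3) writes $\la^{x'}\lb$ on the trailing tapes in the same way.

Suppose that all tests succeed, so that $x=x'$, and put $W=\la^x\lb$. The leading tapes receive $WY$ and the trailing tapes receive $YW$. These words have the same letter counts, and $\beta(WY)-\beta(YW)=z-xy$. Instructions of index other than $j$ write the same word on $V_j$ and $V_0$. By \eqref{eq:beta},
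\begin{equation}\label{eq:errors}
\beta(V_j)-\beta(V_0)=\text{the sum of the errors of index $j$}.
\end{equation}
If $z=xy$, we may choose $Y=W^y$, and then $WY$ and $YW$ are identical.

\emph{The two NFAs.}
Subdivide the transitions so that each writes at most one letter on each tape and changes each of $A_1,A_2,A_3$ by at most one. Label a transition by the element
\[
(t,\ t^{1+\delta_1},\ t^{1+\delta_2},\ t^{1+\delta_3},\ g_1,\dots,g_{14})\in\Gamma_0,
\]
where $\delta_j$ is its change of $A_j$, and $g_i\in\{\one,a,b\}$ is the value of what it writes on tape $i$. At the final state, add an \emph{idle} self-loop labeled $(t,t,t,t,\one,\dots,\one)$. This is $\Bc_1$.

The NFA $\Bc_2$ has one state, which is initial and accepting, and nine self-loops. One is idle. Each of the other eight has first components $(t,t,t,t)$ and writes one letter, $\la$ or $\lb$, on all the tapes of one of the four groups.

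Suppose that the QE instance is solvable, and take an exact run with $Y=W^y$ throughout. It gives an accepting path of $\Bc_1$ on which $A_1,A_2,A_3$ end at zero and the tapes within each group hold identical words. The NFA $\Bc_2$ can write the same words, and idle steps make the two paths equally long. So the NFAs meet.

Conversely, suppose that they meet. The first four components of the common value are equal. Since the powers of $t$ are distinct, $A_1,A_2,A_3$ end at zero on the path of $\Bc_1$. The words within each group have the same value in $S$, and hence the same $\beta$. By \eqref{eq:squares}, all tests succeed, so the path describes a run. By \eqref{eq:errors}, this run is balanced, so the QE instance is solvable. Lemma~\ref{lem:h10} completes the proof.
\end{proof}

\begin{corollary}\label{cor:groups}
For every finitely generated nonabelian bi-orderable group $G$, rational subset membership is undecidable in $G^{18}$.
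\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:pair} and~\ref{thm:int}. Two rational subsets $L_1,L_2$ of a group intersect exactly when the effectively rational subset $L_1L_2^{-1}$ contains $\one$.
\end{proof}

\subsection{The dichotomy for diagnosability}

\begin{theorem}\label{thm:main}
Let $\D$ be a progressive dioid.
\begin{enumerate}[(1)]
\item If $\D$ is commutative, then $\Diag(\D^{(k)},\Gamma)$ is decidable in polynomial time for every $k\ge1$ and every fixed finite $\Gamma\subset\ED(\D^{(k)})$.
\item If $\D$ is not commutative, then for every $k\ge18$ there is a finite $\Gamma\subset\ED(\D^{(k)})$ such that $\Diag(\D^{(k)},\Gamma)$ is undecidable. This holds even for deterministic, deadlock-free automata with one observable event and one faulty event, which is unobservable.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The monoid generated by $\Gamma$ is commutative and cancellative. Because it is ordered, $x^n=y^n$ with $n\geq1$ implies $x=y$. Its group of fractions is therefore finitely generated, abelian, and torsion-free, so it is isomorphic to some $\Z^r$. Fix the images of the elements of $\Gamma$ in $\Z^r$.

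Given $\Bc_1,\Bc_2$, build a nondeterministic machine that follows an accepting path of $\Bc_1$ and then one of $\Bc_2$, with the weights of the latter negated. It collects the positive and the negative contributions to each coordinate in $2r$ counters. At the end it compares the counters in pairs by decrementing them. Each counter makes one reversal, and the machine can accept exactly when the NFAs meet.

For fixed numbers of counters and reversals, emptiness of such machines is decidable in polynomial time \cite{GI}. Now apply Lemma~\ref{lem:upper}.

(2) Take a Heisenberg pair from Theorem~\ref{thm:pair} and an element $t\in\ED(\D)$. Every element of $\Gamma_0$ in \eqref{eq:Gamma} has first component $t$, so it is eventually dominant in $\D^{(18)}$. Apply Theorem~\ref{thm:int}, and then Lemma~\ref{lem:lower} with any element of $\Gamma_0$ as the added weight. For $k>18$, fill the remaining components with $\one$.
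\end{proof}

Part (1) is consistent with the $\mathsf{coNP}$-hardness in \cite{ZR}, where the weights are part of the input and are written in binary.

\begin{example}
Return to the dioid $\mathfrak{H}$ of Example~\ref{ex:robot}. For suitable $M$, the automorphism $(\tau,v,p)\mapsto(M\tau,Mv,M^2p)$ maps a given finite set of motions into $H_3(\Z)$. Rational subset membership is decidable in that group \cite{Bodart}. By Lemma~\ref{lem:upper}, diagnosability is decidable for every finite set of motions of positive duration. Over $\mathfrak{H}^{(18)}$ it is undecidable for some finite set of eventually dominant weights.
\end{example}

\begin{remark}
Part (1) needs some restriction on $\Gamma$, because the order of $\D$ need not be computable. Over the real max-plus dioid, take $\Gamma=\{1,-\theta\}$ with $\theta>0$ noncomputable. Let a faulty and a normal unobservable transition, both of weight $1$, lead from the initial state to the same state of an observable cycle of weight $m-n\theta$. This automaton is diagnosable exactly when $m\le n\theta$.
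\end{remark}

\begin{remark}
The automata in part (2) have unobservable cycles. Without such cycles, the oracle queries in Appendix~\ref{app} concern finite languages. They can then be answered whenever equality of products is decidable.
\end{remark}

\subsection{Dimension two}

For many dioids, a much smaller dimension suffices. Here the weights are not required to be eventually dominant. The first case below is a direct use of Post's problem, and the substance lies in the second.

\begin{theorem}\label{thm:two}
Let $\D=S\cup\{\zero\}$ be a progressive dioid. Suppose that $S$ contains a free pair, or that $S$ is a group that is not nilpotent of class at most two. Then $\Diag(\D^{(2)},\Gamma)$ is undecidable for some finite $\Gamma\subset S^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lower}, it suffices to treat $\Int$. If $(a,b)$ is free, a binary instance $\{(u_i,v_i)\}_i$ of Post's correspondence problem \cite{Post} is solvable exactly when $\{(\val(u_i),\val(v_i))\}_i^+$ intersects $\{(a,a),(b,b)\}^*$. Both sets are given by NFAs over $\{\one,a,b\}^2$. So assume that $S$ is a group without a free pair and is not nilpotent of class at most two.

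\emph{Choice of two elements.}
For $x,y\in S$, write $c=[y,x]$, $e=[c,x]$, and $e'=[c,y]$. We find $x,y$ and a quotient of $S$ in which $e'=\one$ and $e$ is central of infinite order.

By Lemma~\ref{lem:classical}(3), we can start with $e\ne\one$. Apply Lemma~\ref{lem:central}, with $r=\one$, to the largest of $e^{\pm1},e'^{\pm1}$. In the resulting quotient, $Z=\langle e,e'\rangle$ is central, torsion-free, and nontrivial. After exchanging $x$ and $y$ if necessary, $e$ has infinite order there.

If $Z$ has rank two, factor out $\langle e'\rangle$. Otherwise $e'^pe^q=\one$ for some integers $p\ge1$ and $q$, and we replace $y$ by $y^px^q$. The new $c$ lies in $c^pZ$, and $g\mapsto[c,g]$ is a homomorphism from $\langle x,y\rangle$ to $Z$. So the new $e$ is $e^p$, and the new $e'$ is $(e'^pe^q)^p=\one$.

\emph{Zero tests.}
We claim that, in $S$,
\begin{equation}\label{eq:zero}
x^{n_0}yx^{n_1}y\cdots yx^{n_m}\in\{y^l:l\in\N\}\iff n_0=\dots=n_m=0 .
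\end{equation}
One direction is clear. For the other, work in the quotient, where $y,c,e$ commute. Every relation $x^ny^ic^je^l=\one$ is trivial: the commutator with $c$ gives $n=0$, and conjugating by $x$ gives first $c^ie^j=\one$ and then $e^i=\one$.

Induction gives $y^{x^r}=yc^re^{r(r-1)/2}$ for $r\in\Z$. With $r_i=n_i+\dots+n_m$, the product in \eqref{eq:zero} equals
\[
x^{r_0}\,y^m\,c^{\sum_{i\ge1}r_i}\,e^{\sum_{i\ge1}r_i(r_i-1)/2}.
\]
If this is a power of $y$, then $r_0$ and both sums vanish. Hence $\sum_ir_i^2=0$, which proves \eqref{eq:zero}.

\emph{Simulation.}
Halting of two-counter machines started with empty counters is undecidable \cite{Minsky}. Code the counter values $i,j$ as $2^i3^j$. The machine becomes a finite set of rules of the form
\[
(\ell,\ pn+r)\to(\ell',\ p'n+r')\qquad(n\in\N),
\]
where $\ell,\ell'$ are control locations, and it starts at $(\ell_0,1)$.

Put $X_1=(x,\one)$, $X_2=(\one,x)$, $Y_1=(y,\one)$, and $Y_2=(\one,y)$. The NFA $\Bc_1$ reads $X_1$ and enters $\ell_0$. For each rule, it can go from $\ell$ to $\ell'$ reading a word of
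\[
X_1^{-r}\,(X_1^{-p}X_2)^*\,Y_1\,(X_2^{-1}X_1^{p'})^*\,Y_2\,X_1^{r'} .
\]
From the halting location it reads a word of $(X_1^{-1})^*$ and accepts. The NFA $\Bc_2$ accepts $Y_1^*Y_2^*$.

By \eqref{eq:zero}, a word of $\Bc_1$ has the value of some word of $\Bc_2$ exactly when, for $i=1,2$, the running exponent sum of $X_i$ is zero at every $Y_i$ and at the end. These conditions say that each rule is applied correctly to the exponent sum of $X_1$. So the NFAs meet exactly when the machine halts.
\end{proof}

\subsection{Dimension one}

For scalar weights there is no dichotomy like Theorem~\ref{thm:main}. The construction below builds into an ordered monoid the question whether a regular language intersects a fixed language. Such \emph{regular realizability} problems are known to have a very wide range of complexities \cite{Vyalyi}.

\begin{theorem}\label{thm:one}
For every recursively enumerable Turing degree, there is a progressive dioid $\D$ whose nonzero elements are generated by a set $\Gamma$ of six eventually dominant elements, such that words over $\Gamma$ can be compared in polynomial time and $\Diag(\D,\Gamma)$ has that degree.
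\end{theorem}

\begin{proof}
Choose an infinite recursively enumerable set $J$ of positive integers in the degree, and a machine accepting $J$. The language
\[
F=\{\la^{n!}\lb^{m!}: 1\le n\le m,\ \text{the machine accepts $n$ within $m$ steps}\}
\]
is decidable in polynomial time.

\emph{The dioid.}
Let $\Gamma=\{\la,\lb,\lc_0,\lc_1,\ld_0,\ld_1\}$. The \emph{skeleton} of a word is obtained by erasing the subscripts. Two positions are \emph{linked} if they are the ends of a factor $\lc w\ld$ of the skeleton with $w\in F$. A \emph{block} is a linked pair of positions, or an unlinked position carrying $\lc$ or $\ld$. Blocks are disjoint and do not interleave. The \emph{profile} of the word lists, from left to right, the sum of the subscripts in each block.

Compare words first by length, then lexicographically by skeleton, and then lexicographically by profile. Identify words that tie. This comparison takes polynomial time.

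Adding the same letter at the same end of two words does not change their comparison. This is clear if the skeletons differ. If they agree, both profiles undergo the same operation: nothing happens, the same entry is inserted at that end, or the same constant is added to the entry at that end. The classes therefore form an ordered monoid $S$. Every nonempty word is eventually dominant, so $\D=S\cup\{\zero\}$ is progressive. By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, it remains to show that $\Int(S,\Gamma)$ is Turing equivalent to $J$.

\emph{The degree.}
We have $n\in J$ exactly when NFAs for $\lc_1\la^{n!}\lb^*\ld_0$ and $\lc_0\la^{n!}\lb^*\ld_1$ meet.

Conversely, two words are equal in $S$ exactly when they factor in parallel into pairs $(\theta,\theta)$ with $\theta\in\Gamma$ and pairs $(\lc_iw\ld_{1-i},\,\lc_{1-i}w\ld_i)$ with $w\in F$. So $\Int(S,\Gamma)$ is a reachability problem on pairs of states. Its edges are determined by finitely many questions whether a regular language $L\subset\{\la,\lb\}^*$ intersects $F$.

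Take a complete deterministic automaton for $L$ with $N$ states. For $n\ge N$, the word $\la^{n!}$ acts on the states as $\la^{N!}$ does, and likewise for $\lb$. Since $J$ is infinite, $L$ intersects $F$ exactly when one of the following holds:
\begin{itemize}
\item $L$ contains one of the finitely many words of $F$ with $m<N$;
\item $L$ contains $\la^{N!}\lb^{N!}$;
\item $L$ contains $\la^{n!}\lb^{N!}$ for some $n\in J$ with $n<N$.
\end{itemize}
All three conditions are decidable with an oracle for $J$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We determined the progressive dioids over which diagnosability is decidable for every fixed finite set of eventually dominant vector weights: they are exactly the commutative ones. Over every other progressive dioid, the condition of Zhang and Raisch cannot be checked algorithmically in dimension $18$.

We do not claim that $18$ is optimal. The dioid $\mathfrak{H}$ shows that the least dimension for which Theorem~\ref{thm:main}(2) holds is at least $2$. A natural next case is $\mathfrak{H}^{(2)}$, which Theorem~\ref{thm:two} does not cover.

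\appendix

\section{Proof of Lemma~\ref{lem:upper}}\label{app}

Let $n=|Q|$, and let $g$ and $h$ be the least and the greatest element of $\Gamma$. A path with $m$ transitions has weight between $g^m$ and $h^m$. Since all weights exceed $\one$, no subpath is heavier than the whole path.

A \emph{segment} is a path whose last transition is its only observable one. Every path consists of segments followed by an unobservable, possibly empty, \emph{tail}. By cancellation, two paths have the same observation exactly when they have equally many segments and corresponding segments agree in label and weight.

Form a graph on $Q\times Q\times\{0,1\}$, with initial vertices $Q_0\times Q_0\times\{0\}$. Suppose that a segment from $p$ to $p'$ and a fault-free segment from $q$ to $q'$ agree in label and weight. Then there is an edge from $(p,q,\phi)$ to $(p',q',\phi')$, where $\phi'=1$ exactly when $\phi=1$ or the first segment contains a fault.

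The weight sequences of the segments with given ends, label, and fault status are accepted by an NFA of polynomial size. So polynomially many oracle queries determine the graph.

Call $(p,q,\phi)$ \emph{silent} if two conditions hold: an infinite fault-free unobservable path starts at $q$, and an infinite unobservable path starts at $p$ and contains a fault if $\phi=0$. We show that the automaton is not diagnosable exactly when
\begin{equation}\label{eq:crit}
\text{some reachable vertex is silent, or has $\phi=1$ and lies on a cycle.}
\end{equation}
This condition can be checked in polynomial time.

``if'':

Let $t\in\ED(\D)$. Reaching the vertex gives two paths with the same observation, of which the second is fault-free. Extend them by going round the cycle, or along the two infinite paths. Let $\pi$ be the prefix of the first path that ends at its first fault, $\pi'$ the remainder, and $\pi''$ the second path. As the extension grows, $\pi$ stays fixed, while $\pi'$ and $\pi''$ become arbitrarily long. Since $g$ is eventually dominant, we obtain a $t$-violation.

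``only if'':

Suppose that \eqref{eq:crit} fails, put $t=h^{n^3+n}$, and assume that $\pi\pi',\pi''$ is a $t$-violation. The segments define a walk in the graph from an initial vertex. Let $\zeta$ and $\zeta''$ be the two tails. We use the fact that an unobservable path with at least $n$ transitions contains a cycle.

\begin{enumerate}[(a)]
\item \emph{The last transition of $\pi$ lies in $\zeta$.} Then $\pi'$ is unobservable, and it has at least $n$ transitions because $\WT(\pi')\succ t$. Let $w$ be the common weight of the two paths before their tails. Then $w\WT(\zeta'')\succeq\WT(\pi)t\succeq wt$, so $\zeta''$ also has at least $n$ transitions. The last vertex of the walk is silent, a contradiction.

\item \emph{The last transition of $\pi$ lies in a segment.} Write $\pi'=\pi_1\cdots\pi_m\zeta$, where $\pi_1$ is the possibly empty remainder of that segment and $\pi_2,\dots,\pi_m$ are the later segments. The vertices reached after these $m$ segments have $\phi=1$. They are therefore distinct, and $m\le n^2$.

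If some $\pi_i$ had weight above $h^n$, then $\pi_i$ and the corresponding segment of $\pi''$ would each contain at least $n$ unobservable transitions. The vertex at which this pair of segments starts would be silent. Hence $w=\WT(\pi_1\cdots\pi_m)\preceq h^{n^3}$.

Now $w\WT(\zeta)\succ t$ and $\WT(\pi)\,w\WT(\zeta'')\succeq\WT(\pi)\,t$. So both tails have at least $n$ transitions, and the last vertex is silent, again a contradiction.
\end{enumerate}
Thus there is no $t$-violation, and the automaton is diagnosable. \qed

\end{document}
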